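# Achievability of the Cramér–Rao bound in astrometry with an unknown effective PSF

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the astrometric Cramér–Rao bound can be reached if the effective point spread function (PSF) must be learned from the stars being measured. In our model, $M$ isolated stars with equal known flux $F$ and uniformly distributed positions are recorded with Poisson noise in $K$ dithered exposures, on an array of dimension $D=1$ or $2$. The effective PSF ranges over a neighborhood of a nominal profile in a Sobolev space of integer order $s\ge D+2$. The criterion is the worst-case mean-square error of relative positions as $F\to\infty$, with the background proportional to $F$.

For dither patterns that satisfy a Diophantine condition (almost all patterns when $K\ge3$), we prove that the known-PSF bound is asymptotically achievable if and only if $M$ dominates an explicit sum of small divisors. With $P=F^{D/(2s)}$, the best patterns need $M\gg P^2$ stars with two exposures (for $s\ge 2D+2$), $M\gg P\ln P$ with three, and $M\gg P$ with four. No larger fixed number of exposures lowers this order.

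Rational patterns, which include a single exposure and the usual regular grids, behave differently. On a linear array with pixel size $\Delta x$, the optimal error as $F,M\to\infty$ is $\sigma_{CR}^2+\Delta x^2/(12q^2M)$, where $q$ is the least common denominator of the offsets. On a two-dimensional array these patterns leave a worst-case error floor that no number of stars or photons removes.

## 1. Motivation

The position of a star on a digital detector is inferred from the way its photons are shared among a few pixels. The standard benchmark for this task is the Cramér–Rao (CR) bound (Lindegren 1978; Winick 1986; Mendez et al. 2013), and a basic question is whether an estimator can reach it. Lobos et al. (2015) argued that no unbiased estimator attains it exactly, and quantified how far least squares (LS) falls short for bright sources. Espinosa et al. (2018) found that maximum likelihood essentially closes that gap. This line of work is reviewed by Espinosa et al. (2025).

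These analyses take the PSF and the response of the pixels as known. In practice their combination, the *effective PSF* (ePSF), is fitted to stars whose positions are themselves unknown. Anderson & King (2000) pointed out that an error in the ePSF can then be traded against a position error that depends on the *pixel phase*, the location of the star within its pixel. They broke this degeneracy by iterating over dithered exposures.

Several related tools are in use. Regular dither grids are recommended for image reconstruction (Lauer 1999), and Godden & Blundell (2025) compare dither patterns for ePSF modeling by simulation. Hechenblaikner (2023) studies look-up corrections for a known profile. In microscopy, Burov et al. (2017) correct positions by making the histogram of pixel phases uniform. Bendory et al. (2020) analyze a discrete version of the degeneracy at low signal-to-noise ratio. To our knowledge, no previous result says how many stars and which dithers are necessary and sufficient to recover the CR bound.

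We answer this question in the bright-source limit, for an ePSF that is known only to be smooth and close to a nominal profile. Our main result (Theorem 2) is a necessary and sufficient condition for Diophantine dither patterns. It leads to the optimal order of the number of stars for each number of exposures (Theorem 3). For rational patterns we obtain the exact asymptotic cost of self-calibration on a linear array (Theorem 1), and an error floor in two dimensions (Proposition 1). All lower bounds apply to biased estimators as well.

The arithmetic of the offsets enters through small divisors. These are classical in the conjugacy problem for circle maps (Herman 1979). In statistics they govern boxcar deconvolution (Johnstone & Raimondo 2004), and badly approximable tuples have been used in its multichannel version (De Canditiis & Pensky 2006). Those deconvolution problems are linear, with a known operator. Here the problem is non-linear, the points at which the ePSF is sampled are unknown, and the CR bound must be matched with constant one.

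Section 2 sets up the model, Section 3 states and interprets the results, and Section 4 evaluates them in simple cases. Section 5 discusses their scope. The proofs are in the appendices.

## 2. Introduction and preliminaries

### 2.1. Astrometry from dithered exposures

Lengths are measured in pixels. Each star has its own window of $L^D$ pixels, with $D\in\{1,2\}$. We give the window periodic boundary conditions, so that its edges carry no information, and write $\mathbb T=(\mathbb R/L\mathbb Z)^D$. On $\mathbb T$, $|\cdot|$ denotes the distance to the origin, and integrals use the uniform probability measure.

Let $f:\mathbb T\to(0,\infty)$ be the ePSF plus the background, per unit flux. A star at $y$ produces the mean counts $F\lambda_f(y)$, where
$$\lambda_f(y)=\big(f(y-i)\big)_{i\in(\mathbb Z/L\mathbb Z)^D}.$$
Letting $F\to\infty$ corresponds to increasing the exposure time.

The positions $x_1,\dots,x_M$, with $M\ge2$, are independent and uniform on $\mathbb T$. A *dither pattern* is a fixed list of offsets $d_1=0,d_2,\dots,d_K$, which are known except in Proposition 2. Given the positions, the image of star $m$ in exposure $k$ is
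$$I_{mk}\sim\mathrm{Poisson}\big(F\lambda_f(x_m+d_k)\big),\tag{1}$$
with independence across pixels, stars and exposures.

We fix a positive nominal profile $f_0\in C^\infty(\mathbb T)$ such that $\lambda_{f_0}$ is one-to-one and its Jacobian $\nabla\lambda_{f_0}$ has rank $D$ everywhere. This says that, were $f_0$ the true profile and known, the position would be identifiable with a finite CR bound. The true profile is an unknown member of
$$\mathcal F=\{f:\ \|f-f_0\|_{H^s}\le\rho_s,\ \ \|f-f_0\|_{C^1}\le\rho_1\}.\tag{2}$$
Here $H^s$ is the Sobolev space of integer order $s\ge D+2$, the radius $\rho_s>0$ is arbitrary, and $\rho_1>0$ is a sufficiently small constant depending on $f_0$. These assumptions hold throughout the paper.

### 2.2. The Cramér–Rao bound

The Fisher information per unit flux, for one exposure and for the whole pattern, is
$$\mathcal I_f(y)=\nabla\lambda_f(y)^{\top}\operatorname{diag}(\lambda_f(y))^{-1}\nabla\lambda_f(y),\qquad \mathcal J_f(x)=\sum_{k=1}^K\mathcal I_f(x+d_k).$$
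The CR bound for known $f$, averaged over the position, is
$$\sigma_{CR}^2(f)=\frac1F\int_{\mathbb T}\operatorname{tr}\mathcal J_f(x)^{-1}\,dx .\tag{3}$$

A translation of $f$ cannot be distinguished from a common translation of the stars, so we estimate separations. By symmetry it suffices to consider stars 1 and 2. For an estimator $\tau$ based on all the images, put
$$\mathrm{MSE}(\tau,f)=\tfrac12\,\mathbb E_f\,|\tau-(x_1-x_2)|^2,\qquad \mathcal E(F,M)=\inf_\tau\sup_{f\in\mathcal F}\frac{\mathrm{MSE}(\tau,f)}{\sigma_{CR}^2(f)} .\tag{4}$$
The factor $\frac12$ makes this an error per star. Given $M=M(F)$, we call the CR bound *achievable* if $\mathcal E(F,M)\to1$ as $F\to\infty$.

### 2.3. The pixel-phase degeneracy

We call a function *periodic* if it has period one pixel in each coordinate. If $u$ is a periodic vector field and $h=\mathrm{id}+u$, then
$$\lambda_{f\circ h}(y)=\lambda_f(y+u(y)).\tag{5}$$
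Thus a change of ePSF imitates the position error $u$ exactly. Dithering reveals the differences $u(x+d_k)-u(x)$. For the harmonic $\chi_n(y)=e^{2\pi\mathrm i\,n\cdot y}$, with $n\in\mathbb Z^D$, their strength is measured by $w(n)$, where
$$w(n)=\sum_{k=1}^K|\chi_n(d_k)-1|^2,\qquad T(R)=\sum_{0<|n|\le R}\frac1{w(n)} .\tag{6}$$
We also put
$$N=F^{1/(2s)},\qquad P=N^D.\tag{7}$$
Up to a constant, $P$ counts the harmonics of a function in an $H^s$ ball that can rise above the photon noise $F^{-1/2}$.

## 3. Achievability analysis

### 3.1. Non achievability with rational patterns

If the offsets are rational, $w$ vanishes at some nonzero frequencies. In two dimensions some of the corresponding errors are invisible.

**Proposition 1.** *Let $D=2$ and suppose that $w(n)=0$ for some $n\neq0$. Then, for all $F$ and $M$,*
$$\inf_\tau\sup_{f\in\mathcal F}\mathrm{MSE}(\tau,f)\ge c\,|n|^{-2s},$$
*where $c>0$ depends only on $\mathcal F$.*

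(The proof is in Appendix A.)

On a linear array these harmonics can still be recovered from the uniform distribution of the pixel phases, and the cost can be computed exactly.

**Theorem 1.** *Let $D=1$, and let the offsets be rational with least common denominator $q$ (so $q=1$ for a single exposure). As $F$ and $M$ tend to infinity, at any relative rate,*
$$\inf_\tau\sup_{f\in\mathcal F}\ \frac{\mathrm{MSE}(\tau,f)}{\sigma_{CR}^2(f)+\dfrac1{12\,q^2M}}\ \longrightarrow\ 1 .\tag{8}$$

(The proof is in Appendices C and D.)

### 3.2. A necessary and sufficient condition

We call a pattern *Diophantine* if, for some $\gamma>0$ and some $0<\beta<s-1$,
$$w(n)\ge\gamma|n|^{-\beta}\qquad\text{for all }n\neq0 .\tag{9}$$
Almost every pattern is Diophantine if $K\ge3$, and also if $K=2$ and $s\ge2D+2$ (Appendix E).

**Theorem 2.** *For a Diophantine pattern, the CR bound is achievable if and only if*
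$$\frac{T(cN)}{M}\longrightarrow0\quad\text{as }F\to\infty,\qquad\text{for every }c>0 .\tag{10}$$

(The proof is in Appendices C and D.)

Optimizing over patterns gives three regimes.

**Theorem 3.** *Fix $K\ge2$ and set*
$$M^*_K=\begin{cases}P^2,&K=2,\\ P\ln P,&K=3,\\ P,&K\ge4.\end{cases}\tag{11}$$

*(i) For every pattern with $K$ exposures, Diophantine or not, achievability requires $M/M^*_K\to\infty$.*

*(ii) If $K\ge4$, this condition is sufficient for almost every pattern. If $K=3$, or if $K=2$ and $s\ge2D+2$, it is sufficient for the following patterns.*

| | $D=1$ | $D=2$ |
|---|---|---|
| $K=2$ | $0,\ \sqrt2$ | $(0,0),\ (2^{1/3},2^{2/3})$ |
| $K=3$ | $0,\ 2^{1/3},\ 2^{2/3}$ | $(0,0),\ (\sqrt2,0),\ (0,\sqrt2)$ |

Part (ii) does not require the offsets to be measured beforehand. To state this, let $\overline T_\beta(R)$ equal $R^\beta$ if $\beta>D$, $R^D\ln R$ if $\beta=D$, and $R^D$ if $\beta<D$.

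**Proposition 2.** *Fix $K$, $\gamma$ and $\beta<s-1$, and suppose that $M/\overline T_\beta(N)\to\infty$. There is an estimator that does not use the offsets and satisfies $\mathrm{MSE}(\tau,f)\le(1+o(1))\sigma_{CR}^2(f)$, uniformly over $f\in\mathcal F$ and over all patterns obeying (9).*

(Both proofs are in Appendix E.)

### 3.3. Analysis and interpretation

**Remark 1 (Why four exposures).** Heuristically, the phases $(n\cdot d_2,\dots,n\cdot d_K)$ of a good pattern spread evenly over a torus of dimension $K-1$. Then $T(N)/P$ behaves like $\int|\theta|^{-2}d\theta$ over that torus, cut off at the spacing of the points. The integral converges exactly when $K-1\ge3$. The same integral decides the transience of the simple random walk.

**Remark 2 (Linear arrays).** The second term in (8) depends on neither the flux, the nominal profile nor the smoothness. It is negligible only when $M\gg F$, that is, with many more stars than photons per star. Four generic exposures reduce this requirement to $M\gg F^{1/(2s)}$.

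**Remark 3 (The estimator).** The upper bounds start from ordinary LS with the nominal profile. One batch of stars supplies a pilot ePSF, which gives efficient pixel weights. A second batch supplies a Fourier look-up table for the remaining pixel-phase error. Sample splitting followed by a one-step correction is a standard semiparametric device (Bickel 1982). The difficulty here is that the table is built at estimated positions, whose errors are amplified by the small divisors.

## 4. Numerical illustration

The numbers in this section are evaluations of the formulas above, not simulations.

Anderson & King (2000) report random errors of about $0.02$ pixel per image, and systematic errors below $0.002$ pixel. Consider a linear array with $\sigma_{CR}=0.02$ pixel. For a single exposure, the two terms of (8) are equal at $M\approx208$. Reducing the calibration term to $(0.002\text{ pixel})^2$ takes about $20\,800$ stars for $q=1$, $5\,200$ for $q=2$, and $1\,300$ for $q=4$.

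In two dimensions, the half-pixel pattern $\{0,\frac12\}^2$ has $T(2)=\infty$. It cannot detect an error in the second coordinate proportional to $\sin4\pi y_1$. The three-exposure pattern of Theorem 3 has $w(n)=4\sin^2(\pi\sqrt2\,n_1)+4\sin^2(\pi\sqrt2\,n_2)$, which gives $T(2)\approx5.4$.

## 5. Summary and final remarks

When the ePSF is learned from the data, achievability of the CR bound depends on the arithmetic of the dither pattern. Within our model, four generic exposures reach the bound with the smallest possible order of stars. Rational patterns need far more stars on a linear array, and cannot reach the bound on a two-dimensional one.

The results assume isolated stars of equal known flux, pure translations between exposures, and one ePSF common to all images. They are worst-case statements and, apart from Proposition 1, asymptotic. They therefore do not conflict with simulations in which regular grids outperform random dithers for a particular profile and algorithm (Godden & Blundell 2025). The lower bounds use the whole class (2), and need not persist under a parametric model or a known band limit. The pilot fit is a global minimization, and we make no claim about its computational cost.

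## Appendix A. Proof of Proposition 1

In all appendices, $c$ and $C$ denote positive constants that do not depend on $F$, $M$ or $f$. We use the following standard facts, valid because $s>D/2+2$. The last three follow from the chain rule and the Gagliardo–Nirenberg inequalities (see also Inci et al. 2013).

- $H^s$ embeds in $C^2$.
- If $u$ is bounded in $H^s$ and $\|\nabla u\|_\infty\le\frac12$, then $h=\mathrm{id}+u$ is a diffeomorphism and $h^{-1}-\mathrm{id}$ is bounded in $H^s$.
- Composition on the right with such an $h$, or on the left with a fixed smooth map, preserves boundedness in $H^s$.
- For such an $h$, $\|f_0\circ h-f_0\|_{H^s}\le C\|u\|_{H^s}$.

Let $\mathbf e$ be a unit vector orthogonal to $n$, and put
$$u(y)=t|n|^{-s}\sin(2\pi n\cdot y)\,\mathbf e,\qquad h=\mathrm{id}+u,\qquad f_1=f_0\circ h .$$
For a small constant $t$ we have $f_1\in\mathcal F$. The map $h$ is a shear, so it preserves area. It commutes with the offsets because $w(n)=0$.

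By (5), the data generated by $f_1$ and the positions $x_m$ have the same law as those generated by $f_0$ and the positions $h(x_m)$. The latter positions are again independent and uniform. Hence, for every $\tau$,
$$\mathrm{MSE}(\tau,f_0)+\mathrm{MSE}(\tau,f_1)\ge\tfrac14\mathbb E|u(x_1)-u(x_2)|^2=\tfrac14t^2|n|^{-2s}.\qquad\blacksquare$$

## Appendix B. Two auxiliary lemmas

**Lemma 1.** *Let $K\ge2$ and $R\ge2$. Let $w_{(j)}$ be the $j$-th smallest of the numbers $w(n)$, $0<|n|\le R$.*

*(a) For every pattern, $w_{(j)}\le C(j/R^D)^{2/(K-1)}$.*

*(b) Under (9), $w_{(j)}\ge c(j/R^D)^{\beta/D}$, and hence $T(R)\le C\,\overline T_\beta(R)$.*

*Proof.* (a) Map the integer points with $|n|\le R/2$ to $(n\cdot d_2,\dots,n\cdot d_K)$ modulo one. By averaging, for each $t\le1$ some cube of side $t$ contains the images of at least $cR^Dt^{K-1}$ points. Choose $t$ so that this number is $j+1$. If that requires $t>1$, the claim follows from $w\le4K$. Otherwise, subtracting one of these points from the others gives $j$ nonzero frequencies with $|n|\le R$ and $w(n)\le Ct^2$.

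(b) Among the origin and the frequencies with the $j$ smallest values of $w$, there are two distinct points $n,n'$ with $|n-n'|\le CRj^{-1/D}$. The triangle inequality gives $w(n-n')\le4w_{(j)}$. Now apply (9), and sum over $j\le CR^D$. $\blacksquare$

The next lemma is a periodic form of the weighted van Trees inequality (Bobrovsky et al. 1987; Gill & Levit 1995). The unweighted inequality was applied to astrometry by Echeverria et al. (2016).

Let the parameter range over the product of a box and a torus, with a smooth prior density $\Pi$ that is positive in the interior and vanishes on the boundary. Let $\mathcal L$ be a Poisson likelihood with smooth positive means.

**Lemma 2.** *For a smooth vector field $V$, a smooth function $\phi$ with values in $\mathbb R/L\mathbb Z$, and any estimator $\hat\phi$,*
$$(1+C\|V\phi\|_\infty)\,\mathbb E|\hat\phi-\phi|^2\ \ge\ 2\,\mathbb E[V\phi]-\mathbb E\Big(\frac{\operatorname{div}(\Pi V)}{\Pi}\Big)^2-\mathbb E(V\ln\mathcal L)^2 .\tag{B1}$$

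*Proof.* Put $\omega=2\pi/L$, $X=\omega^{-1}\sin\omega(\hat\phi-\phi)$, and $S=\operatorname{div}(\Pi V)/\Pi+V\ln\mathcal L$. Integration by parts gives
$$\mathbb E[XS]=\mathbb E\big[\cos(\omega(\hat\phi-\phi))\,V\phi\big].$$
Now use $|\hat\phi-\phi|^2\ge X^2\ge2XS-S^2$ and $1-\cos t\le t^2/2$. The two terms of $S$ are orthogonal, because $V\ln\mathcal L$ is centered given the parameter. $\blacksquare$

We call the last two terms of (B1) the *prior term* and the *data term*. A *cosine prior of width $t$* has density $t^{-1}\cos^2(\pi\theta/2t)$ on $[-t,t]$, and Fisher information $\pi^2/t^2$. For a real trigonometric polynomial $\sum\theta_n\chi_n$, we apply it independently to the real and imaginary parts of one coefficient from each pair $\pm n$.

## Appendix C. Lower bounds in Theorems 1 and 2

### C.1. Theorem 1

Fix $n_0\ge q$ and let $\mathcal N=\{n\in q\mathbb Z:0<|n|\le n_0\}$. Put $v=\sum_{\mathcal N}\theta_n\chi_n$, with cosine priors of width $M^{-1/4}$, and set $f_\theta=f_0\circ(\mathrm{id}+v)^{-1}$. Uniformly in $\theta$, we have $f_\theta\to f_0$ in $C^s$. Hence $f_\theta\in\mathcal F$ eventually, and $\sigma_{CR}^2(f_\theta)\sim\sigma_{CR}^2(f_0)$.

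Use the coordinates $z_m=(\mathrm{id}+v)^{-1}(x_m)$. Given $\theta$, they are independent with density $1+v'$. Since $v$ has period $1/q$, the mean counts are $F\lambda_{f_0}(z_m+d_k)$, which do not involve $\theta$. The quantity to estimate is
$$\phi=z_1-z_2+v(z_1)-v(z_2).$$
Let $\kappa=\sum_{\mathcal N}\chi_n/(4\pi^2n^2M)$, so that $M\|\kappa'\|_2^2=\kappa(0)$. Define $V$ by
$$Vv=\kappa(\cdot-z_1)-\kappa(\cdot-z_2),\qquad Vz_1=\frac1{F\mathcal J_{f_0}(z_1)},\qquad Vz_2=-\frac1{F\mathcal J_{f_0}(z_2)},$$
and $Vz_m=0$ for $m\ge3$. Then $\|V\phi\|_\infty\to0$, and
$$\mathbb E[V\phi]\sim2\kappa(0)+2\sigma_{CR}^2(f_0).$$
The data term is asymptotic to $2\sigma_{CR}^2(f_0)$. For the prior term,
$$\frac{\operatorname{div}(\Pi V)}{\Pi}=\sum_{m\ge3}\frac{\kappa'(z_m-z_1)-\kappa'(z_m-z_2)}{1+v'(z_m)}+O_{L^2}(M^{-3/4}+F^{-1}).$$
Given $\theta,z_1,z_2$, the summands are independent and centered. The second moment of their sum is therefore asymptotic to $2M\|\kappa'\|_2^2=2\kappa(0)$.

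By Lemma 2, the prior average of the MSE is at least $(1+o(1))(\sigma_{CR}^2(f_0)+\kappa(0))$. Finally, as $n_0\to\infty$,
$$M\kappa(0)\to\sum_{n\in q\mathbb Z\setminus\{0\}}\frac1{4\pi^2n^2}=\frac1{12q^2}.\qquad\blacksquare$$

### C.2. Theorem 2

Put $\tilde w(n)=w(n)+N^2/F$, and define $\tilde T$ from $\tilde w$ as in (6).

**Lemma 3.** *For any pattern with $K\ge2$, $\liminf\mathcal E\ge1$. If $\tilde T(c_0N)\ge c_1M$ along a sequence $F\to\infty$, for some $c_0,c_1>0$, then $\liminf\mathcal E>1$ along that sequence.*

Under (9) we have $\tilde T(cN)\sim T(cN)$, since $N^2/F=N^{2-2s}=o(N^{-\beta})$. The lemma therefore gives the necessity of (10).

*Proof.* We choose small positive constants $\zeta,t,b$, in this order. Constants denoted by $C_0$ are independent of all three.

*The prior.* Let
$$\mathcal N=\{n:\ 0<|n|\le c_0N,\ w(n)\le\zeta\},\qquad S=\sum_{\mathcal N}\frac1{\tilde w(n)} .$$
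By Lemma 1(a), $\mathcal N$ has at least $cN^D$ elements. For large $F$, each contributes at least $1/(2\zeta)$ to $S$. Each of the other $O(N^D)$ terms of $\tilde T(c_0N)$ is at most $1/\zeta$. Thus $S\ge c\,\tilde T(c_0N)\ge cM$. The weights $a_n=1/(FS\tilde w(n))$, $n\in\mathcal N$, satisfy
$$\sum a_n=\frac1F,\qquad \sum a_n^2\tilde w(n)=\frac1{F^2S}\le\frac1{F^2}\min\Big(\frac CM,\,2\zeta\Big).\tag{C1}$$

Let $u=\sum_{\mathcal N}\theta_n\chi_n$, with cosine priors of width $t\sqrt{a_n}$. Put $f_\theta(y)=f_0(y+u(y)\mathbf e_1)$, where $\mathbf e_1$ is the first coordinate vector. Since $\sum|\theta_n|^2\le2t^2/F$,
$$\|u\|_{H^s}\le Ct,\qquad \|u\|_{C^1}\le CN^{1+D/2-s}\to0 .$$
For small $t$ and large $F$, it follows that $f_\theta\in\mathcal F$ and that $\mathbb E|\nabla u(y)|^2\le N^2/F$ for every $y$. Moreover, $\sigma^2_{CR}(f_\theta)\sim\sigma^2_{CR}(f_0)$ uniformly in $\theta$.

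*The vector field.* Let $\phi$ be the first coordinate of $x_1-x_2$. Put $\kappa=b\sum a_n\chi_n$ and
$$V u=-\kappa(\cdot-x_1),\qquad Vx_m=\kappa(x_m-x_1)\mathbf e_1+\mathbf c_m,$$
where $\mathbf c_1=F^{-1}\mathcal J_{f_0}(x_1)^{-1}\mathbf e_1$, $\mathbf c_2=-F^{-1}\mathcal J_{f_0}(x_2)^{-1}\mathbf e_1$, and $\mathbf c_m=0$ for $m\ge3$. With $\sigma_1^2=F^{-1}\int(\mathcal J_{f_0}^{-1})_{11}$, we have
$$\mathbb E[V\phi]=2\sigma_1^2+b/F,\qquad\|V\phi\|_\infty=O(1/F).$$

*The prior term.* The coordinates $\theta$ contribute at most $Cb^2t^{-2}\sum a_n$. The coordinates $x_m$ add $\sum_{m\ge2}\partial_1\kappa(x_m-x_1)+O(1/F)$ to the divergence. Given $x_1$, these summands are independent and centered, so the second moment of their sum is at most
$$Cb^2MN^2\sum a_n^2\le Cb^2MF\sum a_n^2\tilde w(n).$$
By (C1), the prior term is at most $Cb^2/F+O(F^{-2})$.

*The data term.* The mean counts are $F\lambda_{f_0}(y_{mk})$, with $y_{mk}=x_m+d_k+u(x_m+d_k)\mathbf e_1$. The data term thus equals
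$$F\sum_{m,k}\mathbb E\big[(Vy_{mk})^\top\mathcal I_{f_0}(y_{mk})\,Vy_{mk}\big].$$
Here $Vy_{mk}=\mathbf c_m+o(|\mathbf c_m|)+g_{mk}\mathbf e_1$, where
$$g_{mk}=\kappa(x_m-x_1)-\kappa(x_m+d_k-x_1)+\partial_1u(x_m+d_k)\,\kappa(x_m-x_1).$$
For $m\ge2$, Parseval's identity gives $\mathbb Eg_{mk}^2\le C_0b^2\sum a_n^2\tilde w(n)$. For $m=1$, the inequality $1-\cos(2\pi n\cdot d_k)\le w(n)/2$ gives $|g_{1k}|\le(\zeta/2+o(1))b/F$.

The terms quadratic in $\mathbf c_m$ contribute $(2+o(1))\sigma_1^2$. By (C1), those quadratic in $g_{mk}$ contribute at most $Cb^2/F$. The cross terms occur only for $m=1,2$, and contribute at most $C_0\sqrt\zeta\,b/F$.

*Conclusion.* Lemma 2 yields
$$\mathbb E|\hat\phi-\phi|^2\ge2\sigma_1^2+\frac{(2-C_0\sqrt\zeta)\,b-Cb^2+o(1)}{F}.$$
Choose $\zeta$ so that $C_0\sqrt\zeta\le1$, and then $b$ so that $b-Cb^2>0$. If $D=2$, treat the second coordinate with $b=0$ and with $\mathbf e_2$ in the definition of $\mathbf c_m$. Summing over coordinates proves the second claim. The first follows by taking $u=0$ and $b=0$ throughout. $\blacksquare$

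## Appendix D. Upper bounds in Theorems 1 and 2

We treat both theorems together. Split stars $3,\dots,M$ into two batches, of sizes $M_1$ and $M_2$. Write $N=\varepsilon^{-1/s}$ and $\Lambda=\ln(1/\varepsilon)$, with the following choices.

- *Diophantine case.* Put $\varepsilon=F^{-1/2}$ and $M_1\sim M_2\sim M/2$. Increase $\beta$ if necessary so that $D<\beta<s-1$. By (10) and a diagonal argument, choose $R\le N\Lambda^2$ with $R/N\to\infty$ and $T(R)/M\to0$.
- *Rational case.* Put $\varepsilon=\min(F,M)^{-1/2}$, $M_1=\lceil(\varepsilon\Lambda)^{-2}\rceil$, $\beta=5/4$ and $R=N\Lambda^2$. Then $M_2\sim M$.

In both cases $M_1\ge N^D$ eventually. In the first this follows from $T(N)\ge cN^D$.

Let $\nu_{mk}=I_{mk}/F-\lambda_f(x_m+d_k)$ and $\nu_m=(\nu_{mk})_k$. Given the positions, these vectors are centered and satisfy $\mathbb E|\nu_m|^p\le C_p\varepsilon^p$ for every $p\ge1$. All estimates below are uniform in $f\in\mathcal F$.

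### D.1. The LS centroid

Let $Z(U)$ be a minimizer of $|U-\lambda_{f_0}(y)|$ over $y$. By the tubular neighborhood theorem, $Z$ is smooth near $\lambda_{f_0}(\mathbb T)$ and commutes there with shifts by whole pixels. Put $h_f=Z\circ\lambda_f$. For small $\rho_1$, the function $h_f-\mathrm{id}$ is periodic, bounded in $H^s$, and $O(\rho_1)$ in $C^1$. In addition,
$$|Z(\lambda_f(y)+\nu)-h_f(y)|\le C|\nu|\qquad\text{for all }\nu .\tag{D1}$$
For large $\nu$ this holds because $\mathbb T$ is bounded. In particular, $\lambda_f$ is uniformly bi-Lipschitz and $\mathcal I_f$ is uniformly positive definite.

### D.2. A pilot ePSF from the first batch

The function
$$\Phi_f(z)=\big(\lambda_f(h_f^{-1}(z)+d_k)\big)_{k\le K}$$
is bounded in $H^s$. With $z_m=Z(I_{m1}/F)$ and $U_m=(I_{mk}/F)_k$, (D1) gives
$$|z_m-h_f(x_m)|+|U_m-\Phi_f(z_m)|\le C|\nu_m|.$$
We estimate $\Phi_f$ by local polynomials on a scale adapted to the sample, in the spirit of Krieg et al. (2022).

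Choose $J$ with $2^J\le N<2^{J+1}$. For $0\le j\le J$, let $Q_j(z)$ be the dyadic cube of side $r_j=L2^{-j}$ that contains $z$. Divide each cube into a fixed number of equal cells. By Markov's polynomial inequality, this number can be chosen so that the supremum on the cube of a polynomial of degree less than $s$ is at most twice its maximum modulus on any set that meets every cell.

Call a cube *full* if each of its cells contains some $z_m$. In the smallest full cube $Q_j(z)$, select the star of lowest index from each cell. Fit a polynomial of degree less than $s$ to the selected pairs $(z_m,U_m)$ by least squares, and let $\tilde\Phi(z)$ be its value at $z$. If no cube is full, put $\tilde\Phi(z)=0$.

When level $j$ is used, the Bramble–Hilbert lemma bounds the error at $z$ by
$$C\Big(r_j^{s-D/2}\|\Phi_f\|_{H^s(Q_j(z))}+\max_{\text{selected}}|\nu_m|\Big).$$

The density of $h_f(x_m)$ is bounded above and below. Also, $\varepsilon=o(r_j)$ and $\varepsilon\le Cr_j^2$. Hence a cell $B$ at level $j$ satisfies
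$$\mathbb P(z_m\in B)\ge cr_j^D,\qquad \mathbb E\big[|\nu_m|^p;\,z_m\in B\big]\le C_p\varepsilon^p\big(r_j^D+(\varepsilon/r_j)^D\big)\le C_p\varepsilon^pr_j^D.$$
For the second bound, distinguish whether or not $h_f(x_m)$ lies within $r_j$ of $B$. Conditionally on its existence, the star selected in $B$ has the law of a star conditioned on $z_m\in B$. Its noise is therefore $O(\varepsilon)$ in every $L^p(\mathbb P)$.

A level $j<J$ is used only if $Q_{j+1}(z)$ is not full. Since $M_1\ge2^{JD}$, this has probability at most $C\exp(-c2^{J-j})$. Hölder's inequality now gives
$$\|\tilde\Phi(z)-\Phi_f(z)\|_{L^p(\mathbb P)}\le C_p\sum_{j=0}^Je^{-c_p2^{J-j}}\Big(r_j^{s-D/2}\|\Phi_f\|_{H^s(Q_j(z))}+\varepsilon\Big)+Ce^{-c_pN}.$$
The function $z\mapsto\|\Phi_f\|_{H^s(Q_j(z))}$ has $L^2$ norm $O(r_j^{D/2})$. By Minkowski's inequality and $r_J^s=O(\varepsilon)$, the error $\|\tilde\Phi-\Phi_f\|_2$ is $O(\varepsilon)$ in every $L^p(\mathbb P)$.

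In the rational case, append to $\Phi_f$ the component
$$H_f(z)=h_f^{-1}(z)-h_f^{-1}(0)=L\,\mathbb P\big(h_f(x_1)\in[0,z]\big),\qquad0\le z<L .$$
Estimate it by $L$ times the empirical distribution function of the $z_m$. By (D1) the bias is $O(\varepsilon)$. The random error is $O(M_1^{-1/2})=O(\varepsilon\Lambda)$ in every $L^p(\mathbb P)$, uniformly in $z$.

Choose $\hat f$ from a countable dense subset of $\mathcal F$ so as to minimize $\|\Phi_{\hat f}-\tilde\Phi\|_2$ to within $\varepsilon$. Then
$$\eta:=\varepsilon+\|\Phi_{\hat f}-\Phi_f\|_2\quad\text{satisfies}\quad\|\eta\|_{L^p(\mathbb P)}\le\begin{cases}C_p\,\varepsilon&\text{(Diophantine case)},\\ C_p\,\varepsilon\Lambda&\text{(rational case)}.\end{cases}\tag{D2}$$

Fix a small $\alpha>0$. The event $\eta>\varepsilon N^\alpha$ has probability $o(\varepsilon^2)$. Since the loss is bounded, we may discard it. We condition on the first batch and assume $\eta\le\varepsilon N^\alpha$. Put $\delta=N^{\beta/2}\eta$. Because $\beta<s-1$, and because $s\ge3$ in the rational case, for small $\alpha$ we eventually have
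$$R^{1+\beta/2}\delta\le N^{-\alpha},\qquad\text{and in the rational case also}\quad R^3\delta^4\le N^{-2\alpha}\eta^2 .\tag{D3}$$

### D.3. Accuracy of the pilot

Define
$$\psi=h_{\hat f}^{-1}\circ h_f=\mathrm{id}+v,\qquad a=\int v,\qquad\Delta=\lambda_f-\lambda_{\hat f}\circ\psi .$$
Both $v$ and $\Delta$ are bounded in $H^s$, and $v$ is periodic and $O(\rho_1)$. Substituting $z=h_f(x)$ in (D2) gives, for every $k$,
$$\|\lambda_{\hat f}(\psi(\cdot)+d_k)-\lambda_f(\cdot+d_k)\|_2\le C\eta .$$
The case $k=1$ bounds $\Delta$. Using that bound at $x+d_k$, and the bi-Lipschitz property of $\lambda_{\hat f}$, we obtain
$$\|\Delta\|_2\le C\eta,\qquad\sum_nw(n)|v_n|^2=\sum_k\|v(\cdot+d_k)-v\|_2^2\le C\eta^2,\tag{D4}$$
where $v_n$ denotes a Fourier coefficient. In the rational case, the component $H_f$ also gives $\|v-a\|_2\le C\eta$.

Split the Fourier series at frequency $N$. Below $N$, use Cauchy–Schwarz, together with $T(N)\le CN^\beta$ in the Diophantine case. Above $N$, use the $H^s$ bounds. This yields
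$$\|v-a\|_\infty+\|\Delta\|_\infty\le C\delta,\qquad\|\Delta\|_{H^1}\le CN\eta .\tag{D5}$$
Consequently $\lambda_{\hat f}(\cdot+a)-\lambda_f$ is uniformly $O(\delta)$. It is bounded in $C^2$, so interpolation gives
$$\|\lambda_{\hat f}(\cdot+a)-\lambda_f\|_{C^1}=o(1).\tag{D6}$$

### D.4. An efficiently weighted centroid

Let $W=\mathcal I_{\hat f}^{-1}\nabla\lambda_{\hat f}^\top\operatorname{diag}(\lambda_{\hat f})^{-1}$. This matrix function is bounded and Lipschitz, and $W\nabla\lambda_{\hat f}$ is the identity. For a normalized image $U$, put
$$y_0=h_{\hat f}^{-1}(Z(U)),\qquad \hat Z(U)=y_0+W(y_0)\big(U-\lambda_{\hat f}(y_0)\big).$$
If $U=\lambda_f(y)+\nu$, then $y_0=\psi(y)+O(|\nu|)$ by (D1). In a Taylor expansion about $\psi(y)$, the leading terms in $y_0-\psi(y)$ cancel, leaving
$$\hat Z(U)=\psi(y)+W(\psi(y))\big(\Delta(y)+\nu\big)+O(|\nu|^2+\delta|\nu|).$$

Define $u$ by
$$u(y+a)=v(y)-a+W(\psi(y))\Delta(y).$$
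It is periodic, because a shift by a whole pixel permutes the columns of $W$ and the entries of $\Delta$ in the same way. For a star outside the first batch, put $t_m=x_m+a$, which is uniform on $\mathbb T$. Then
$$\hat z_{mk}:=\hat Z(I_{mk}/F)=t_m+d_k+u(t_m+d_k)+\xi_{mk},\tag{D7}$$
where
$$\xi_{mk}=W(\psi(x_m+d_k))\,\nu_{mk}+O(|\nu_m|^2+\delta|\nu_m|).$$
Given $t_m$, the error $\xi_{mk}$ has mean $O(\varepsilon\delta)$ and is $O(\varepsilon)$ in every $L^p$. From (D4), (D5) and the $H^s$ bound on $v$,
$$\|u\|_\infty\le C\delta,\qquad\|u(\cdot+d_k)-u\|_2\le C\eta,\qquad\sum_{|n|>R}|u_n|^2\le C\eta^2\frac{N^2}{R^2}.\tag{D8}$$

We also need to control the effect of evaluating a function at an estimated position. For every periodic trigonometric polynomial $\varphi$ with frequencies $|n|\le R$,
$$\mathbb E|\varphi(\hat z_{mk})-\varphi(t_m+d_k)|^2\le C(R\delta)^2\|\varphi\|_2^2 .\tag{D9}$$
To prove this, let $X=u(t_m+d_k)+\xi_{mk}$. Given $t_m$, it is $O(\delta)$ in every $L^p$. When $|X|\le1/R$, Taylor's series bounds the difference by
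$$R|X|\sum_{|\mathbf j|\ge1}\frac{R^{-|\mathbf j|}}{\mathbf j!}\,|\partial^{\mathbf j}\varphi(t_m+d_k)|,$$
and the sum has $L^2$ norm at most $e^{2\pi D}\|\varphi\|_2$. The event $|X|>1/R$ has probability at most $C_p(R\delta)^p$, while $\|\varphi\|_\infty^2\le CR^D\|\varphi\|_2^2$. Since $R\delta\le N^{-\alpha}$, taking $p$ large proves (D9).

### D.5. The look-up table from the second batch

Let $Y_{mk}$ be the representative of $\hat z_{mk}-\hat z_{m1}-d_k$ in $[-L/2,L/2)^D$, and let $\mu_k=u(\cdot+d_k)-u$. Then
$$Y_{mk}=\mu_k(t_m)+\xi_{mk}-\xi_{m1}+O(|\nu_m|^2).$$
The last term accounts for reduction modulo $L$, which can occur only if $|\nu_m|\ge c$. The Fourier coefficients of $\mu_k$ are $\mu_{kn}=(\chi_n(d_k)-1)u_n$. For $|n|\le R$, define, with sums over the second batch,
$$\hat\mu_{kn}=\frac1{M_2}\sum_mY_{mk}\,\overline{\chi_n(\hat z_{m1})},\qquad \hat u_n=\frac1{w(n)}\sum_k\overline{(\chi_n(d_k)-1)}\,\hat\mu_{kn}\quad\text{if }w(n)>0 .\tag{D10}$$

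By (D8), $\mathbb E|Y_{mk}|^2\le C\eta^2$. Hence $\hat u_n$ has variance at most $C\eta^2/(M_2w(n))$.

For the bias, take any $\varphi$ as in (D9) with $\|\varphi\|_2=1$. Then
$$\Big|\mathbb E[Y_{mk}\varphi(\hat z_{m1})]-\int\mu_k\varphi\Big|\le C\eta R\delta+C\varepsilon\delta\le C\eta R\delta .$$
By duality, $\sum_{|n|\le R}|\mathbb E\hat\mu_{kn}-\mu_{kn}|^2\le C(\eta R\delta)^2$. Every positive $w(n)$ in this range is at least $cR^{-\beta}$. Using (D3), we obtain
$$\sum_{|n|\le R,\ w(n)>0}\mathbb E|\hat u_n-u_n|^2\le C\eta^2\Big(N^{-2\alpha}+\frac1{M_2}\sum_{|n|\le R,\ w(n)>0}\frac1{w(n)}\Big).\tag{D11}$$
The last sum is $T(R)$ in the Diophantine case, and $O(R)$ in the rational case.

In the rational case the frequencies $n\in q\mathbb Z$, $0<|n|\le R$, remain. For these we use the distribution of the pixel phases, as in Burov et al. (2017), and put
$$\hat u_n=\frac{\mathrm i}{2\pi nM_2}\sum_m\overline{\chi_n(\hat z_{m1})}.$$
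By (D7),
$$\mathbb E\,\overline{\chi_n(\hat z_{m1})}=-2\pi\mathrm i\,n\,u_n+O(n^2\delta^2).$$
The squared biases therefore sum to $O(R^3\delta^4)=O(N^{-2\alpha}\eta^2)$. The variance of $\hat u_n$ is at most $1/(4\pi^2n^2M_2)$, so these variances sum to at most $1/(12q^2M_2)$.

Let $\hat u=\sum_{0<|n|\le R}\hat u_n\chi_n$, and write
$$\hat u-(u-u_0)=\Upsilon+\Upsilon'.$$
In the Diophantine case we take $\Upsilon=0$. In the rational case, $\Upsilon$ is the sum of $(\hat u_n-\mathbb E\hat u_n)\chi_n$ over $n\in q\mathbb Z$, $0<|n|\le R$. Combine these bounds with (D8) and (D11), and average over the first batch using (D2). By the choice of $R$,
$$\mathbb E\|\Upsilon'\|_2^2=o(\varepsilon^2),\qquad\text{and in the rational case}\quad\mathbb E\|\Upsilon\|_2^2\le\frac1{12q^2M_2}.\tag{D12}$$

### D.6. The final estimator

For $m=1,2$, define the bounded matrices
$$A_{mk}=\Big(\sum_l\mathcal I_{\hat f}(\hat z_{ml})\Big)^{-1}\mathcal I_{\hat f}(\hat z_{mk}),$$
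whose sum over $k$ is the identity. Put
$$\hat x_m=\hat z_{m1}+\sum_kA_{mk}\big(Y_{mk}-\hat u(\hat z_{mk})\big),\qquad\tau=\hat x_1-\hat x_2 .\tag{D13}$$

Stars 1 and 2 are independent of $\hat u$. By (D9), replacing $\hat u(\hat z_{mk})$ with $\hat u(t_m+d_k)$ causes a conditional $L^2$ error of at most
$$CR\delta\,\|\hat u\|_2\le CR\delta\big(\delta+\|\Upsilon+\Upsilon'\|_2\big).$$
After averaging this is $o(\varepsilon)$, because (D3) gives $R\delta^2\le N^{-\alpha}\eta$. Moreover, $\Upsilon(t_m+d_k)=\Upsilon(t_m)$. Equations (D6), (D7) and (D12) therefore give
$$\hat x_m-x_m=a+u_0+G_m-\Upsilon(t_m)+o_{L^2}(\varepsilon),$$
where
$$G_m=\mathcal J_f(x_m)^{-1}\sum_k\big[\nabla\lambda_f^\top\operatorname{diag}(\lambda_f)^{-1}\big](x_m+d_k)\,\nu_{mk}.$$

Given the positions and both batches, $G_1$ and $G_2$ are independent and centered, with covariances $F^{-1}\mathcal J_f(x_m)^{-1}$. The common shift $a+u_0$ cancels in $\tau$, and $\Upsilon$ has integral zero. Hence
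$$\mathrm{MSE}(\tau,f)\le\sigma_{CR}^2(f)+\mathbb E\|\Upsilon\|_2^2+o(\varepsilon^2).$$
Here $\varepsilon^2$ has the order of $\sigma_{CR}^2(f)$ in the Diophantine case, and of $\sigma_{CR}^2(f)+1/M$ in the rational case. Together with (D12) and Appendix C, this proves Theorems 1 and 2. $\blacksquare$

## Appendix E. Proofs of Theorem 3 and Proposition 2

*Theorem 3(i).* Since $s\ge D+2$, we have $N^2/F\le P^{-2/(K-1)}$. Lemma 1(a) then gives
$$\tilde T(N)\ge c\sum_{1\le j\le cP}(P/j)^{2/(K-1)}\ge cM^*_K .$$
If $M/M^*_K$ is bounded along a sequence, Lemma 3 shows that the CR bound is not achievable.

*Theorem 3(ii).* For independent uniform offsets and $n\ne0$,
$$\mathbb P\big(w(n)\le|n|^{-\beta}\big)\le C|n|^{-\beta(K-1)/2}.$$
By the Borel–Cantelli lemma, almost every pattern satisfies the inequality in (9) for any given $\beta>2D/(K-1)$. This proves the assertion made after (9). If $K\ge4$ we may take $\beta<D$.

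For the patterns in the table we use the classical inequalities (Schmidt 1980, Ch. II)
$$\|n\sqrt2\|\ge\frac c{|n|},\qquad\|n_12^{1/3}+n_22^{2/3}\|\ge\frac c{|n|^2},\qquad\max\big(\|n2^{1/3}\|,\|n2^{2/3}\|\big)\ge\frac c{|n|^{1/2}},$$
where $n\ne0$ and $\|\cdot\|$ is the distance to the nearest integer. They give (9) with $\beta=2D$ for $K=2$, and with $\beta=D$ for $K=3$.

In each case $\beta<s-1$, and Lemma 1(b) gives $T(cN)=O(M^*_K)$ for every $c$. Theorem 2 now applies. $\blacksquare$

*Proposition 2.* Follow the Diophantine case of Appendix D, choosing $R$ so that $\overline T_\beta(R)/M\to0$ for the given $\beta$. The constants there depend on the pattern only through $K$, $\gamma$ and $\beta$. Three changes are needed.

1. In Section D.2, minimize jointly over $\hat f$ and over patterns $\hat d$ that obey (9). Section D.3 then gives
$$\|\hat d_k-d_k+v-v(\cdot+d_k)\|_2\le C\eta,$$
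where $\hat d_k-d_k$ is represented in $[-L/2,L/2)^D$. The torus and Euclidean distances are comparable here because $v$ is small. Taking the mean shows that $|\hat d_k-d_k|\le C\eta$, so (D4) still holds.

2. Use $\hat d$ in the definition of $Y_{mk}$ and in (D10). The function $\mu_k$ acquires the constant $\mu_{k0}=d_k-\hat d_k$, and its other coefficients are unchanged. Since $|\chi_n(\hat d_k)-\chi_n(d_k)|\le CR\eta$, the additional error in $\hat u$ has $L^2$ norm at most
$$CR^{1+\beta/2}\eta\,\|u\|_2\le CN^{-\alpha}\eta.$$
Lemma 1(b) applies to $\hat d$, so (D12) is preserved.

3. In (D13), replace $Y_{mk}$ by $Y_{mk}-\hat\mu_{k0}$. The bias and variance bounds of Section D.5 give $\hat\mu_{k0}-\mu_{k0}=o_{L^2}(\varepsilon)$.

The rest of Section D.6 is unchanged. $\blacksquare$
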